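\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\ND}{\textup{N}}
\newcommand{\ESN}{\textup{ESN}}

\title{A Short Proof of Scenario Reduction for Multiobjective Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Optimization problems with several objectives and uncertain data can often be solved by looking at only a few scenarios. Chlumsky-Harttmann, Schmidt and Sch\"obel showed when this is justified: if a subset of the scenarios already yields the true worst-case values on a representative set of its extreme supported efficient solutions, then that set is also representative for the full problem.

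In this paper, we give a short and self-contained proof of their theorem. It rests on a single maximization over convex combinations, an idea borrowed from Choquet theory. It uses neither separating hyperplanes nor lexicographic minima nor a representation theorem for convex sets. The assumptions of finiteness and of the domination property in the original statement are not needed.

\section{Introduction}

When a decision is judged by several criteria that depend on unknown parameters, a cautious approach is to evaluate each criterion in its own worst case. This leads to \emph{point-based minmax robust efficiency}, a concept due to Kuroiwa and Lee (see \cite{KL12}, and \cite{IS16} for a survey of alternatives). With one objective, such problems are commonly solved by \emph{optimization-pessimization}: one optimizes over a few scenarios, adds a worst-case scenario for the solution found, and repeats (see, e.g., \cite{MB09}).

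Chlumsky-Harttmann, Schmidt and Sch\"obel extended this method to several objectives (see \cite{CSS23}). Their central structural result, \cite[Theorem~14]{CSS23}, says that worst cases need to be checked only for one solution per extreme supported nondominated point of the reduced problem. This is the theorem we reprove. Numbering and comparisons refer to the preprint; we have not compared with the journal version \cite{CSS26} or the thesis \cite{Chl24}.

\medskip

The difficulty lies in showing that every point of a compact set $\cY\subseteq\R^p$ lies above a convex combination of extreme supported nondominated points. We know of two earlier proofs. The one in \cite[Lemma~12]{CSS23} separates a hypothetical counterexample by a hyperplane, determines the sign of the normal vector, passes to the minimizers of the resulting weighted sum, and analyzes their lexicographic minimum. It assumes that there are only finitely many extreme supported nondominated points. Bachtler obtains the statement under weaker assumptions than compactness (see \cite[Lemmas~2.1 and~3.4]{Bac26}). He identifies these points with the extreme points of $\conv(\cY)+\R^p_{\geq}$ and then invokes the representation theorem for closed convex sets without lines \cite[Theorem~18.5]{Roc70}. That theorem carries the work, and its proof is an induction on the dimension using the facial structure of convex sets.

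We instead obtain the convex combination directly, as an optimal solution to one auxiliary problem. The idea comes from Choquet theory, where a maximal representing measure is concentrated on extreme points (see Bishop and de Leeuw \cite{BdL59}), and where in the metrizable case one strictly convex function suffices to detect this (see Herv\'e \cite{Her61} and the account in \cite{Phe01}). We use finite sums in place of measures and choose the function to be decreasing, so that it handles dominance and extremality at once. Our contribution is this adaptation, together with a deduction of all three assertions of the theorem from one equality of sets. In \cite{CSS23} each assertion has its own argument, and two of them need an additional case distinction.

\medskip

Section~\ref{sec:prelim} fixes the notation. The auxiliary problem is treated in Section~\ref{sec:comb}. In Section~\ref{sec:optpess} we prove the theorem and apply it to optimization-pessimization, and Section~\ref{sec:concl} concludes.

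\section{Problem definition and preliminaries}\label{sec:prelim}

We use the definitions of \cite{CSS23} and collect them here.

\paragraph{Concepts from multiobjective optimization.}
Vectors in $\R^p$ are compared componentwise, and $z$ \emph{dominates} $y$ if $z\leq y$ and $z\neq y$. For $\cY\subseteq\R^p$, let $\cY_\ND$ be the set of points of $\cY$ that are dominated by no point of $\cY$. A \emph{convex combination} has one or more terms, with positive weights adding up to one. Following \"Ozpeynirci and K\"oksalan (see \cite{OK10}), a point $y\in\cY$ is \emph{extreme supported nondominated} if no convex combination of points $y^{(i)}\in\cY_\ND\setminus\{y\}$ satisfies $\sum_i\lambda_iy^{(i)}\leq y$. These points form the set $\cY_\ESN$.

For a problem $\min_{x\in\cX}g(x)$ with $\cY=g(\cX)$, a solution $x$ is \emph{extreme supported efficient} if $g(x)\in\cY_\ESN$. A set $\Rep\subseteq\cX$ with $g(\Rep)=\cY_\ESN$ is a \emph{representative set} of extreme supported efficient solutions.

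\paragraph{Multiobjective robust optimization.}
Let $\cX\subseteq\R^n$ be a feasible set, $\cU\subseteq\R^m$ a nonempty set of scenarios, and $f_1,\dots,f_p\colon\cX\times\cU\to\R$. The robust counterpart is
\[
P(\cU)\qquad\qquad \min_{x\in\cX}f^\cU(x),
\qquad\text{where } f^\cU_j(x):=\sup_{\xi\in\cU}f_j(x,\xi),\quad j=1,\dots,p,
\]
and the suprema are taken to be finite. A nonempty subset $\cU'\subseteq\cU$ defines the reduced problem $P(\cU')$, for which
\begin{equation}\label{eq:relax}
f^{\cU'}(x)\leq f^\cU(x)\quad\text{for all }x\in\cX.
\end{equation}
A solution $x$ has the \emph{worst-case property} if
\begin{equation}\label{eq:wc}\tag{wc}
f^{\cU'}(x)=f^\cU(x).
\end{equation}

\paragraph{Two properties of compact sets.}
First, the convex hull of a compact set $S\subseteq\R^d$ is compact (see \cite[Theorem~17.2]{Roc70}): by Carath\'eodory's theorem it is a continuous image of the product of $S^{d+1}$ and a simplex.

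Second, a compact set $\cY\subseteq\R^p$ has the \emph{domination property} (see \cite{Hen86}):
\begin{equation}\label{eq:dom}\tag{dom}
\text{for every }y\in\cY\text{ there is }z\in\cY_\ND\text{ with }z\leq y.
\end{equation}
Indeed, any minimizer of $z_1+\dots+z_p$ over $\{z\in\cY\colon z\leq y\}$ will do. Note that \eqref{eq:dom} implies $\cY_\ESN\subseteq\cY_\ND$, since a single point is a convex combination.

\section{Convex combinations of extreme supported points}\label{sec:comb}

A point that is not extreme supported nondominated can be exchanged for a convex combination of other points lying below it. The next proof measures the progress made by such an exchange and picks a combination for which no progress is possible.

\begin{lemma}\label{lem:comb}
Let $\cY\subseteq\R^p$ be compact and $y\in\cY$. Then some convex combination of points $y^{(i)}\in\cY_\ESN$ satisfies $\sum_i\lambda_iy^{(i)}\leq y$.
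\end{lemma}

\begin{proof}
The function $\varphi(z):=\exp(-z_1)+\dots+\exp(-z_p)$ is strictly convex, and strictly decreasing in each coordinate. Over all convex combinations of points $y^{(i)}\in\cY$, consider the problem
\begin{equation}\label{eq:aux}
\max\ \sum_i\lambda_i\varphi(y^{(i)})\qquad\text{s.t.}\qquad\sum_i\lambda_iy^{(i)}\leq y.
\end{equation}
It amounts to maximizing $t$ over the points $(c,t)$ of the compact set $\conv\{(z,\varphi(z))\colon z\in\cY\}$ with $c\leq y$. Since $(y,\varphi(y))$ is such a point, an optimal combination exists.

Suppose that one of its points, say $y^{(1)}$, is not in $\cY_\ESN$. Then there is a convex combination $\sum_k\mu_kz^{(k)}\leq y^{(1)}$ of points $z^{(k)}\in\cY\setminus\{y^{(1)}\}$, and
\[
\sum_k\mu_k\varphi(z^{(k)})\ \geq\ \varphi\Bigl(\sum_k\mu_kz^{(k)}\Bigr)\ \geq\ \varphi(y^{(1)}).
\]
The first inequality is strict unless all $z^{(k)}$ are equal. In that case they dominate $y^{(1)}$, and the second one is strict. Replacing the term $\lambda_1y^{(1)}$ by the terms $\lambda_1\mu_kz^{(k)}$ thus preserves the constraint of \eqref{eq:aux} and increases its objective value, a contradiction.
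\end{proof}

\section{Optimization-pessimization for multiobjective robust optimization}\label{sec:optpess}

\paragraph{Reduction of the scenario set.}
We now compare the two sets of outcomes
\[
\cY:=f^\cU(\cX)\qquad\text{and}\qquad\cY':=f^{\cU'}(\cX).
\]
The following is \cite[Theorem~14]{CSS23}, without the additional assumptions made there that $\Rep'$ is finite and that both problems satisfy \eqref{eq:dom}.

\begin{thm}\label{thm:main}
Let $\emptyset\neq\cU'\subseteq\cU$ and let $\cY'$ be compact. Let $\Rep'$ be a representative set of extreme supported efficient solutions for $P(\cU')$, all of whose elements satisfy \eqref{eq:wc}. Then
\begin{enumerate}[label=(\roman*)]
\item every $x\in\Rep'$ is extreme supported efficient for $P(\cU)$,
\item every extreme supported efficient solution for $P(\cU)$ is extreme supported efficient for $P(\cU')$, and
\item $\Rep'$ is a representative set of extreme supported efficient solutions for $P(\cU)$.
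\end{enumerate}
\end{thm}

\begin{proof}
Set $E:=\cY'_\ESN$. By \eqref{eq:wc} we have $E=f^{\cU'}(\Rep')=f^\cU(\Rep')\subseteq\cY$. Each $e\in E$ is nondominated in $\cY'$, so \eqref{eq:relax} gives, for all $x\in\cX$,
\begin{equation}\label{eq:squeeze}
f^\cU(x)\leq e\quad\Longrightarrow\quad f^{\cU'}(x)=f^\cU(x)=e.
\end{equation}
In particular, $E\subseteq\cY_\ND$. We show that $\cY_\ESN=E$.

\underline{$\subseteq$:} Let $y=f^\cU(x)\notin E$. By Lemma~\ref{lem:comb} for $\cY'$, there is a convex combination of points $y^{(i)}\in E\subseteq\cY_\ND\setminus\{y\}$ with $\sum_i\lambda_iy^{(i)}\leq f^{\cU'}(x)\leq y$. Hence $y\notin\cY_\ESN$.

\underline{$\supseteq$:} Let $e\in E$, and suppose that $\sum_i\lambda_iy^{(i)}\leq e$ for a convex combination of points $y^{(i)}\in\cY_\ND\setminus\{e\}$. By \eqref{eq:relax} and \eqref{eq:dom} for $\cY'$, there are $z^{(i)}\in\cY'_\ND$ with $z^{(i)}\leq y^{(i)}$. No $z^{(i)}$ equals $e$, because $e\in\cY$ does not dominate $y^{(i)}$. Now $\sum_i\lambda_iz^{(i)}\leq e$ contradicts $e\in\cY'_\ESN$.

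Thus $\cY_\ESN=E=f^\cU(\Rep')$, which proves (i) and (iii). If $f^\cU(x)\in\cY_\ESN=E$, then $f^{\cU'}(x)\in E$ by \eqref{eq:squeeze}, which proves (ii).
\end{proof}

\paragraph{The compactness assumption.}
The statement in \cite{CSS23} asks for a compact set of outcomes without naming the scenario set. Its proof uses compactness of $f^{\cU'}(\cX)$, and this is what we have assumed. The next example shows that compactness of $f^\cU(\cX)$ alone would not suffice.

\begin{example}
Let $\cX=[0,2)$, $\cU'=\{0\}$ and $\cU=\{0,1\}$, with
\[
f(x,0)=(x,-x),\qquad f(x,1)=(\min\{2x,2\},-1).
\]
Then $f^\cU(x)=(2x,-x)$ for $x\leq1$ and $f^\cU(x)=(2,-1)$ for $x\geq1$. So $\cY$ is a compact segment and $\cY'$ is a half-open segment. Neither contains a dominated point, hence both satisfy \eqref{eq:dom}. We have $\cY'_\ESN=\{(0,0)\}$, and the representative set $\Rep'=\{0\}$ satisfies \eqref{eq:wc}. But $f^\cU(1)=(2,-1)\in\cY_\ESN$, so (ii) and (iii) fail.
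\end{example}

\paragraph{Correctness of optimization-pessimization.}
For completeness we derive the algorithmic consequence, arguing as in \cite[Lemma~15]{CSS23}. Assume that a finite set $\cV\subseteq\cU$ contains a maximizer of $f_j(x,\cdot)$ over $\cU$ for every $x$ and $j$. If $\cU$ is finite, take $\cV=\cU$. If $\cU$ is a polytope and all $f_j(x,\cdot)$ are quasi-convex, take its vertices. Starting from a nonempty finite set $\cU':=\cU^{(0)}\subseteq\cU$, the method repeats two steps.
\begin{enumerate}
\item \emph{Optimization:} Find a representative set $\Rep'$ of extreme supported efficient solutions for $P(\cU')$.
\item \emph{Pessimization:} If all $x\in\Rep'$ satisfy \eqref{eq:wc}, return $\Rep'$. Otherwise, for every $x\in\Rep'$ and every $j$, add to $\cU'$ a scenario from $\cV$ that maximizes $f_j(x,\cdot)$.
\end{enumerate}

\begin{corol}
Let $\cX$ be compact and let all $f_j(\cdot,\xi)$ be continuous. After at most $|\cV\setminus\cU^{(0)}|+1$ iterations, the method returns a representative set of extreme supported efficient solutions for $P(\cU)$.
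\end{corol}

\begin{proof}
If $f_j^{\cU'}(x)<f_j^\cU(x)$, then no maximizer of $f_j(x,\cdot)$ over $\cU$ lies in $\cU'$. So every iteration but the last adds a new element of $\cV$. The final set $\cU'$ is finite, hence $f^{\cU'}$ is continuous and $\cY'$ is compact. Theorem~\ref{thm:main} applies.
\end{proof}

The biobjective mixed-integer linear robust problems of \cite{CSS23} meet these assumptions.

\section{Conclusions and further research}\label{sec:concl}

We have derived the scenario reduction theorem of \cite{CSS23} from the existence of an optimal solution to \eqref{eq:aux}, for any number of objectives and for finite or infinite representative sets. Beyond the definitions, the proof uses only the theorems of Weierstrass and Carath\'eodory and the strict convexity of the exponential function. It would be interesting to know whether a similar exchange argument gives a stopping criterion for set-based minmax robust efficiency, where the outcome of a solution is a set instead of a point.

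\end{document}
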